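# Exact Minimax Risk over Besov Balls in Regression with Errors in Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Koo (1999) proved that a linear wavelet estimator of a regression function with errors in variables has $L_2$ error $O_P(n^{-s/(2s+2d+1)})$ over Besov balls $B_{spq}(M)$ with $p\ge2$ and $s>1/2$. Here $d$ is the order of the known error distribution. We determine the minimax mean integrated squared error up to a factor $1+o(1)$, for all $1\le p,q\le\infty$ and $s>\max\{1/p,(2d+1)(1/p-1/2)\}$. It equals $n^{-2s/(2s+2d+1)}$ times a positive continuous periodic function of $\log n$, given by a limit of Gaussian minimax problems. One estimator attains this risk without knowing the ball. The result requires a nondegenerate ball, a bounded third conditional moment, and two regularity conditions on the error, which gamma and double exponential errors satisfy. Without these additional conditions, the same estimator still attains the rate with no logarithmic loss.

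## 1. Introduction

We wish to estimate $\mu(x)=E(U\mid X=x)$ from $n$ independent copies of $(Y,U)$, where $Y=X+W$. The error $W$ is independent of $(X,U)$, and its distribution is known. The density $f$ of $X$ is unknown. Put $\gamma=\mu f$.

Rates of convergence in this model are well studied. Fan and Truong (1993) found the optimal rates for Hölder classes. Kim and Koo (1999) obtained the rate $n^{-s/(2s+2d+1)}$ in probability when $f,\gamma\in B_{spq}(M)$, $p\ge2$, and $s>1/2$ is known. Adaptive estimators were given by Comte and Taupin (2007) for Sobolev-type classes, by Chesneau (2010) using thresholding over Besov balls, and by Chichignoud, Hoang, Pham Ngoc and Rivoirard (2017) for pointwise loss.

Less is known about the risk itself. In Gaussian white noise, its exact asymptotics are due to Pinsker (1980) for ellipsoids and to Donoho and Johnstone (1998) for Besov balls. With errors in variables, Efromovich (2023) obtained a sharp constant for normal $W$, where the rate is logarithmic. We know of no published determination of the risk over Besov balls for ordinary smooth $W$.

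This paper shows, under the conditions of Section 3.4, that
$$\inf_{\hat\mu}\sup E\|\hat\mu-\mu\|^2=\{\mathcal C(\log_2J)+o(1)\}J^{-2s},\qquad J=n^{1/(2s+2d+1)},$$
where $\mathcal C$ has period one. The admissible $(s,p,q)$ include all those of Kim and Koo, and also cases with $p<2$ or $s\le1/2$.

Deconvolution correlates the empirical wavelet coefficients, and the coefficients of $\gamma$ and $f$ must be estimated jointly. The problem therefore does not split into scalar problems, and we have no formula for the minimax rule of the limiting Gaussian model. The basic idea is to make an arbitrary Gaussian rule stable. We apply it to many random perturbations of the data, and select one of the results with a small independent sample. This is related to the blowing-up method of Ahlswede, Gács and Körner (1976), and the selection follows the idea of Yatracos (1985). The lower bound compares mutual informations, as in the universality arguments of Korada and Montanari (2011). The function $\mathcal C$ is not obtained in closed form, and the estimator is not computationally efficient.

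Section 2 collects facts on wavelets. Section 3 defines the estimator and states the results, and Section 4 contains the proofs.

## 2. Wavelets and Besov balls

Write $h_{i,k}(x)=2^{i/2}h(2^ix-k)$, $\hat h(t)=\int e^{-itx}h(x)dx$ and $\Phi_W(t)=Ee^{itW}$. Let $F_W$ be the law of $W$. Positive constants $c,C$ are independent of $n$ and may change between appearances. Dependence on the integers $l,m$ used below is shown by a subscript. The letter $z$, with or without a subscript, denotes a standard normal vector.

### 2.1. Wavelets and vaguelettes

Let $\varphi,\psi$ be a real orthonormal scaling function and wavelet of class $C^r$, supported in $[-A,A]$, with $r>d+1$. Then $|\hat\psi(t)|\le C\min(|t|,|t|^{-1})^r$. For $\lambda=(i,k)$ put $x_\lambda=k2^{-i}$.

Let $\|h\|_*=\sup_t\sum_{k\in\mathbb Z}|\hat h(t+2\pi k)|$. Periodization and Parseval's identity give
$$\Big\|\sum_ka_kh_{i,k}\Big\|_2\le\|h\|_*|a|,\qquad \sum_kh_{i,k}(x)^2\le2^i\|h\|_*^2, \tag{2.1}$$
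and also $\sum_k\langle g,h_{i,k}\rangle^2\le\|h\|_*\int|\hat g(t)|^2|\hat h(2^{-i}t)|dt$.

Let $\psi^\pm$ have Fourier transforms $|t|^{\pm d}\hat\psi(t)$. The vaguelettes $(\psi^+_\lambda)$ and $(\psi^-_\lambda)$, $\lambda\in\mathbb Z^2$, are biorthogonal Riesz bases of $L_2(\mathbb R)$; see Donoho (1995). Their Gram matrices $\Gamma^+$ and $\Gamma^-$ are bounded and mutually inverse. All principal submatrices $\Gamma^\pm_\Lambda$ therefore have spectrum in a fixed interval $[c,C]$. The inequality following (2.1) gives
$$\sum_{k'}(\Gamma^-_{(i,k),(i',k')})^2\le C2^{-|i-i'|}. \tag{2.2}$$
These matrices act componentwise on $\mathbb R^2$-valued arrays.

### 2.2. Besov balls

If $h$ has scaling coefficients $\alpha_{0,k}$ and wavelet coefficients $\beta_{i,k}$, set
$$|h|_{spq}=\big\|(2^{i(s+1/2-1/p)}\|\beta_{i\cdot}\|_{\ell_p})_{i\ge0}\big\|_{\ell_q},\qquad \|h\|_{spq}=\|\alpha_{0\cdot}\|_{\ell_p}+|h|_{spq}.$$
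Let $B_{spq}(M)=\{h:\|h\|_{spq}\le M\}$. The *unused radius* $\rho(h)$ of a member of this ball is the largest $t\ge0$ such that
$$\|\alpha_{0\cdot}\|_{\ell_p}+\|(|h|_{spq},t)\|_{\ell_q}\le M. \tag{2.3}$$
It is concave in $h$. Throughout,
$$1\le p,q\le\infty,\qquad \max\{1/p,\ (2d+1)(1/p-1/2)\}<s<r. \tag{2.4}$$

## 3. Nonlinear wavelet estimators

### 3.1. Notation

As in Kim and Koo (1999), $X$ takes values in $I_a=[-a,1+a]$, and the loss is measured by the norm $\|\cdot\|$ of $L_2(I)$, $I=[0,1]$. Put $\theta=(\gamma,f)^T$, $\bar U=(U,1)^T$ and $L=\log n$. We use their transform
$$(K^ih)(y)=\frac1{2\pi}\int e^{ity}\frac{\hat h(t)}{\Phi_W(2^it)}dt .$$

Fix $i_0\ge0$ with $2A2^{-i_0}\le a$. On $I$, we expand $\theta$ in the functions $\varphi_{i_0,k}$ and $\psi_{i,k}$, $i\ge i_0$, keeping $-A\le k\le2^i+A$ at level $i$. All of these are supported in $I_a$. Hence $\bar U(K^i\psi)_{i,k}(Y)$ is unbiased for the coefficient $\theta_\lambda$. The same holds for the scaling coefficients, which we count in level $i_0$. Sample means and medians of means below are formed from these statistics and their linear combinations.

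A *median of means* with $k$ groups is the median of the averages over $k$ equal subsamples (Nemirovsky and Yudin, 1983). For $N\ge k$ observations with standard deviation at most $\sigma$, Chebyshev's inequality and a union bound give
$$P\{|\text{error}|>t\sigma\sqrt{2k/N}\}\le(2/t)^k. \tag{3.1}$$
Medians and thresholds are applied componentwise.

We also need a *selection rule*. Let $g_1,\dots,g_N$ be candidates for an element $g$ of a Hilbert space. Suppose an estimate $\omega(v)$ of $\langle g,v\rangle$ is available for each direction $v=(g_k-g_{k'})/|g_k-g_{k'}|$. Choose $g^\circ$ minimizing $\max_v|\langle g^\circ,v\rangle-\omega(v)|$, and select the candidate $g_{\hat k}$ nearest to $g^\circ$. If all the estimates have error at most $e$, then
$$|g_{\hat k}-g|^2-|g_k-g|^2\le2\langle g^\circ-g,g_{\hat k}-g_k\rangle\le4e|g_{\hat k}-g_k|.$$
Consequently,
$$|g_{\hat k}-g|\le\min_k|g_k-g|+4e. \tag{3.2}$$

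### 3.2. A Gaussian problem

For integers $j>m\ge0$, let $\Lambda=\Lambda_{j,m}=\{(i,k):|i-j|\le m,\ 0\le k<2^i\}$. For $\rho=(\rho_1,\rho_2)$, let $\Theta_{j,m}(\rho)$ consist of the arrays $\vartheta\in(\mathbb R^2)^\Lambda$ whose components $\nu=1,2$ satisfy
$$\Big\|\big(2^{(i-j)(s+1/2)}2^{-i/p}\|\vartheta^\nu_{i\cdot}\|_{\ell_p}\big)_{|i-j|\le m}\Big\|_{\ell_q}\le\rho_\nu,\qquad \max_\lambda|\vartheta^\nu_\lambda|\le2^{m^2}\rho_\nu .$$

Let $\tau>0$. Let $V$ be a positive definite $2\times2$ matrix function on $I$, and let $b:I\to\mathbb R^2$. Define
$$(H\vartheta)_\lambda=\tau2^{-(i-j)d}V(x_\lambda)^{-1/2}\vartheta_\lambda,\qquad (B\vartheta)_\lambda=b(x_\lambda)^T\vartheta_\lambda .$$
For the observation
$$y=(\Gamma^-_\Lambda)^{1/2}H\vartheta+z, \tag{3.3}$$
put
$$G_{j,m}(\tau;V,b,\rho)=2^{-j}\inf_T\sup_{\vartheta\in\Theta_{j,m}(\rho)}E|T(y)-B\vartheta|^2 .$$
For $l\le m$, let $B_l\vartheta$ be the restriction of $B\vartheta$ to $\Lambda_{j,l}$.

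### 3.3. Estimator of the regression function

Split the sample into three parts, the first and third of size $\lfloor n/L\rfloor$.

**Pilot.** From the first part, estimate each $\theta_\lambda$ with $2^i\le n$ by a median of means with $\lceil L^2\rceil$ groups. Hard threshold it at $2e_i$, where $e_i=L^22^{id}/\sqrt n$. This gives $\tilde\theta=(\tilde\gamma,\tilde f)^T$. Put $\tilde\mu=\tilde\gamma/\tilde f$ and $\tilde b=(1,-\tilde\mu)^T/\tilde f$. Both are set to zero unless $\tilde f>0$ on $I$.

**Plain candidates.** A *tuning* consists of $(j,s,p,q)$ and $(\eta,\delta,l,m,\rho,V,b)$, with $\eta,\delta\in(0,1)$ and $2\le l\le m$. Reserve a fraction $\eta$ of the second part, and call the remaining $n_1$ observations the main sample.

Put $\vartheta_\lambda=2^{j(s+1/2)}\theta_\lambda$, and let $\hat\vartheta_\lambda$ be its sample mean estimate from the main sample. For $h=i-j\ge3$, let $\check\vartheta_\lambda$ be its median of means with $h$ groups from that sample, soft thresholded at $h2^{hd}$. Set $\check\vartheta_\lambda=0$ if $2^i>n$.

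Let $\bar\theta$ have coefficients $2^{-j(s+1/2)}\hat\vartheta_\lambda$ for $i\le j+l$, and $2^{-j(s+1/2)}\check\vartheta_\lambda$ for $i>j+l$. The plain candidate is
$$\bar\mu=\tilde\mu+\tilde b^T\bar\theta .$$

**Refined candidates.** Let $\Lambda'=\{(i,k):j-m\le i\le j+3m,\ 0\le k<2^i\}$. Define $H$ on $\Lambda'$ with $\tau=\sqrt{n_1}\,2^{-j(s+d+1/2)}$. Let $\vartheta^\sharp$ equal $\hat\vartheta$ soft thresholded at $2^{m^2}\rho$ on $\Lambda$, and equal $\check\vartheta$ on $\Lambda'\setminus\Lambda$. Let $\hat\Sigma$ be the covariance of $\zeta1\{|U|\le L\}$ in the main sample, where
$$\zeta_\lambda=2^{-id}V(x_\lambda)^{-1/2}\bar U(K^i\psi)_{i,k}(Y),\qquad\lambda\in\Lambda'.$$
Writing $(\cdot)_+$ for the positive part of a symmetric matrix, we imitate (3.3) by
$$w=H(\hat\vartheta-\vartheta^\sharp)+(\Gamma^+_{\Lambda'}-\hat\Sigma)_+^{1/2}z_0,\qquad \tilde y=(\Gamma^-_\Lambda)^{-1/2}\Gamma^-_{\Lambda,\Lambda'}w .$$

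Let $T$ be a minimax rule for $B_l\vartheta$ over $\Theta_{j,m}(\rho)$ in (3.3), with $z$ replaced by $\sqrt{1+\eta}\,z$. Form the list
$$T(\tilde y+\sqrt\eta\,z_k)+B_l\vartheta^\sharp,\qquad 1\le k\le N=\lceil\exp(4\sqrt\delta\,2^j/\eta)\rceil .$$
Apply the selection rule with target $B_l\vartheta$, using medians of means with $\lceil3\log N\rceil$ groups from the reserve. Project the result onto the ball with center $B_l\hat\vartheta$ and radius $\delta^{-1/8}2^{j/2}$, and call it $g^\star$. The refined candidate is
$$\hat\mu=\bar\mu+2^{-j(s+1/2)}\sum_{\lambda\in\Lambda_{j,l}}(g^\star-B_l\hat\vartheta)_\lambda\psi_\lambda . \tag{3.4}$$

**Final selection.** Enumerate once and for all the tuples $(\eta,\delta,l,m,\rho,V,b)$ in which $\eta,\delta,\rho$ are rational and $V,b$ are polynomials with rational coefficients. Use the first $\lceil L\rceil$ tuples, all $j\le\log_2n$, and all $(s,1/p,1/q)$ in a grid of mesh $L^{-2}$ in $[0,r]\times[0,1]^2$. Omit any candidate that is undefined, and truncate the others at $\pm L$.

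For a unit vector $v\in L_2(I)$, estimate the contribution of each level $i$, $2^i\le n$, to $\int_Iv\tilde b^T\theta$. Use a median of means with $\lceil L^2\rceil$ groups from the third part, hard thresholded at $2e_i$. Let $\omega(v)$ be $\langle\tilde\mu,v\rangle$ plus the sum of these estimates.

The selection rule, applied to all plain and refined candidates, defines $\mu^\star$. This estimator depends only on the data, the wavelet, $a$, $\Phi_W$ and $d$. Averaging out its randomization does not increase its risk.

### 3.4. Asymptotic properties

The conditions of Kim and Koo (1999) are:

- **(A1)** $\Phi_W$ has no zeros.
- **(A2)** $M_1^{-1}\le f\le M_1$ on $I_a$.
- **(A3)** $\operatorname{Var}(U\mid X)\le M_2$.
- **(A4)** $|\Phi_W(t)|\ge M_3(1+|t|)^{-d}$, where $d\ge0$.
- **(A5)** $r>d+1$.

Let $\mathcal G$ be the set of pairs $\theta=(\gamma,f)^T$ in $B_{spq}(M)$ that satisfy (A2) and $\int_{I_a}f=1$. Coefficients of basis functions vanishing on $I_a$ are taken to be zero. Then $\mathcal G$ is convex, and it is compact in the uniform norm because $s>1/p$. Let $\mathcal F$ be the set of laws of $(X,U)$ that satisfy (A3) and whose pair $(\gamma,f)$ agrees on $I_a$ with a member of $\mathcal G$.

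For the exact risk we add:

- **(A6)** $t^d\Phi_W(t)\to c_W\in\mathbb C\setminus\{0\}$ as $t\to+\infty$.
- **(A7)** Outside some compact interval, $W$ has a density $f_W$ of class $C^{d_0}$, $d_0=\lfloor d\rfloor+1$, and $(f_W^{(d_0)})^2/f_W$ is integrable there, with $0/0=0$.
- **(A8)** Some density $f_*$ on $I_a$ has an extension with $\|f_*\|_{spq}<M$ and satisfies (A2) strictly.

Let $\mathcal F_3$ consist of the laws in $\mathcal F$ with $E(|U-\mu(X)|^3\mid X)\le M_4$, where $M_4\ge M_2^{3/2}$.

**Remark 3.1.** Conditions (A1), (A4), (A6) and (A7) hold for gamma errors of shape $d$ and for double exponential errors, where $d=2$. Condition (A7) is used only for the lower bound. Condition (A8) excludes degenerate classes.

For $\theta\in\mathcal G$ define $b_\theta=(1,-\mu)^T/f$, $\rho_\theta=(\rho(\gamma),\rho(f))$ and
$$V_\theta=|c_W|^{-2}\,F_W*\left\{1_{I_a}f\begin{pmatrix}M_2+\mu^2&\mu\\ \mu&1\end{pmatrix}\right\}.$$

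The first theorem strengthens the theorem of Kim and Koo under their own conditions. The second is the main result.

**Theorem 1.** *Under (A1)–(A5) and (2.4),*
$$\sup_{\mathcal F}E\|\mu^\star-\mu\|^2=O(n^{-2s/(2s+2d+1)}).$$

**Theorem 2.** *Assume (A1)–(A8) and (2.4).*

*(i) The limit $G=\lim_{m\to\infty}\lim_{j\to\infty}G_{j,m}$ exists whenever $V$ and $b$ are continuous. The function*
$$\mathcal C(t)=4^{st}\sup_{\theta\in\mathcal G}G\big(2^{t(s+d+1/2)};V_\theta,b_\theta,\rho_\theta\big)$$
*is finite, positive and continuous, and has period one.*

*(ii) With $J=n^{1/(2s+2d+1)}$, both*
$$\inf_{\hat\mu}\sup_{\mathcal F_3}E\|\hat\mu-\mu\|^2\qquad\text{and}\qquad\sup_{\mathcal F_3}E\|\mu^\star-\mu\|^2$$
*equal $\{\mathcal C(\log_2J)+o(1)\}\,n^{-2s/(2s+2d+1)}$. The infimum is over all estimators.*

## 4. Proofs

Except in Section 4.3, we take $j=\lfloor\log_2J\rfloor$ and $\tau_n=\sqrt n\,2^{-j(s+d+1/2)}\in[1,2^{s+d+1/2})$. Put $S=2^j$.

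### 4.1. Tools

We use the following published results. Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**(T1)** (Zhai, 2018.) Let $\zeta_1,\dots,\zeta_n$ be centered i.i.d. vectors in $\mathbb R^D$ with $|\zeta_k|\le\beta$. Then $n^{-1/2}\sum\zeta_k$ can be coupled with a centered normal vector of the same covariance, with mean squared distance at most $CD\beta^2(1+\log n)^2/n$.

**(T2)** (Powers and Størmer, 1970.) For positive semidefinite $D\times D$ matrices,
$$\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{HS}^2\le\operatorname{tr}|\Sigma_1-\Sigma_2|\le\sqrt D\,\|\Sigma_1-\Sigma_2\|_{HS}.$$

**(T3)** (Matrix Bernstein inequality; Tropp, 2015.) For i.i.d. vectors in $\mathbb R^D$ with $|\zeta_k|\le\beta$ and $\|E\zeta\zeta^T\|_{op}\le C$, we have $E\|n^{-1}\sum\zeta_k\zeta_k^T-E\zeta\zeta^T\|_{op}\to0$ if $\beta^2\log(2D)/n\to0$.

**(T4)** (Guo, Shamai and Verdú, 2005.) For a bounded random vector $g$, the derivative in $t$ of the mutual information between $g$ and $\sqrt t\,g+z$ is half the Bayes squared error for $g$.

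The next two lemmas transfer upper and lower bounds between experiments.

**Lemma 1.** *Let $y$ be normal with identity covariance, and let $g=g_1+g_2$ be fixed vectors. Suppose that $E|T(y+\sqrt\eta z)-g_1|^2\le RS$, with $R\le C_0$, and that statistics $\tilde y,\hat g_2,\hat g$ satisfy*
$$E|\tilde y-y|^2+E|\hat g_2-g_2|^2\le\delta S,\qquad E|\hat g-g|^3\le C_0S^{3/2}.$$
*Suppose also that, for every unit $v$ and $1\le x\le S$, independent data estimate $\langle g,v\rangle$ within $C_0\sqrt x$ with probability at least $1-e^{-x}$.*

*Select among $T(\tilde y+\sqrt\eta z_k)+\hat g_2$, $k\le N=\lceil\exp(4\sqrt\delta S/\eta)\rceil$, using $x=3\log N$. Project the result onto the ball with center $\hat g$ and radius $\delta^{-1/8}\sqrt S$. For small $\delta$ and then large $S$, the risk for $g$ is at most $(R+\eta+C\delta^{1/8})S$, where $C$ depends only on $C_0$ and $\eta$.*

*Proof.* Let $F(y')=P\{|T(y'+\sqrt\eta z)-g_1|^2\le(R+\eta)S\}$. Markov's inequality gives $EF(y)\ge\eta/(C_0+1)=:2c$, so $P\{F(y)\ge c\}\ge c$.

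Unless $F\equiv1$, let $\Psi(y')$ be the standard normal quantile of $F(y')$. The Neyman–Pearson lemma shows that $\Psi$ is Lipschitz with constant $\eta^{-1/2}$. By the Gaussian Poincaré inequality, $\operatorname{Var}\Psi(y)\le1/\eta$. Thus $E\Psi(y)\ge-C$, and $\Psi(y)\ge-\delta^{1/4}\sqrt S$ with probability tending to one.

With probability at least $1-\sqrt\delta$, both $|\tilde y-y|$ and $|\hat g_2-g_2|$ are at most $\delta^{1/4}\sqrt S$. On these events $\Psi(\tilde y)\ge-2\delta^{1/4}\sqrt{S/\eta}$, so
$$F(\tilde y)\ge\exp(-3\sqrt\delta S/\eta)$$
for large $S$. This is also true if $F\equiv1$. With conditional probability tending to one, the list then has a member within $(\sqrt{R+\eta}+\delta^{1/4})\sqrt S$ of $g$.

There are at most $N^2$ directions. By (3.2), selection adds at most $C\delta^{1/4}\sqrt S$ to the error, except with probability $1/N$. All failures together have probability at most $2\sqrt\delta$.

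If $g$ lies in the ball, projection does not increase the error and bounds it by the diameter. Failures then contribute at most $8\delta^{1/4}S$ to the risk. If $g$ lies outside the ball, the error is at most $2|\hat g-g|$. By the third moment bound, this event contributes at most $4C_0\delta^{1/8}S$. ∎

**Lemma 2.** *Let $\vartheta$ have a finitely supported prior $\pi$. Suppose two experiments, with log-likelihoods $\ell_1$ and $\ell_2$, can be coupled given $\vartheta$ so that $E\max_{\vartheta'}|\ell_1(\vartheta')-\ell_2(\vartheta')|\le\Delta$. Let $R_\nu(t)$ be the Bayes risk for $B\vartheta$ in experiment $\nu$ when $\sqrt tB\vartheta+z$ is also observed. Then $R_1(0)\ge R_2(t)-8\Delta/t$.*

*Proof.* The mutual information between $\vartheta$ and the augmented observation is
$$\mathcal I_\nu(t)=-E\log\int\exp\{\ell_\nu(\vartheta')-\ell_\nu(\vartheta)+\ell^t(\vartheta')-\ell^t(\vartheta)\}\,d\pi(\vartheta'),$$
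where $\ell^t$ is the log-likelihood of the added observation. Hence $|\mathcal I_1(t)-\mathcal I_2(t)|\le2\Delta$ for every $t\ge0$. The chain rule and (T4), applied conditionally on the data, give $\mathcal I_\nu(t)-\mathcal I_\nu(0)=\frac12\int_0^tR_\nu$. Since $R_\nu$ is nonincreasing, $tR_1(0)/2\ge tR_2(t)/2-4\Delta$. ∎

### 4.2. Proof of Theorem 1

By (A4), the Fourier transforms of $2^{-id}K^i\psi$ and $2^{-id}K^i\varphi$ are bounded by $C(1+|t|)^{d-r}$. The density of $Y$ times $E(|\bar U|^2\mid Y)$ is bounded. Thus (2.1) gives
$$\operatorname{Var}\Big\{\sum_ka_k^T\bar U(K^i\psi)_{i,k}(Y)\Big\}\le C4^{id}|a|^2, \tag{4.1}$$
and likewise for $\varphi$.

*High levels.* Put $\bar p=\min(p,2)$ and $h=i-j\ge1$. The Besov constraint gives $\sum_k|\vartheta_{i,k}|^{\bar p}\le C2^i2^{-h(s+1/2)\bar p}$. By (2.4),
$$\sum_k\min(|\vartheta_{i,k}|,h2^{hd})^2\le CSh^22^{h\{d(2-\bar p)+1-(s+1/2)\bar p\}}\le CS2^{-ch}. \tag{4.2}$$
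If an estimate of a scalar $\vartheta$ has error $\epsilon$, then after soft thresholding at $t$ its error is at most $\min(|\vartheta|,2t)+(|\epsilon|-t)_+$. For our median of means, (3.1) and (4.1) give $P(|\epsilon|>x)\le(C\sqrt h\,2^{hd}/x)^h$. Integration gives $E(|\epsilon|-h2^{hd})_+^2\le C4^{-h}$ for $h\ge3$. Hence
$$\sum_kE|\check\vartheta_{i,k}-\vartheta_{i,k}|^2\le CS2^{-ch}. \tag{4.3}$$
This includes the levels with $2^i>n$, where the true coefficients lie below the threshold.

Let $\mathcal E=2^{-j(s+1/2)}\sum_{\Lambda_{j,l}}(\hat\vartheta_\lambda-\vartheta_\lambda)\psi_\lambda$. Use (4.3) for the levels above $j+l$. Use (4.1) for the other levels, including the boundedly many indices per level outside $0\le k<2^i$. This gives
$$E\|\mathcal E\|^2\le C_lS^{-2s},\qquad E\|\bar\theta-\theta-\mathcal E\|^2\le\{C2^{-cl}+o(1)\}S^{-2s}. \tag{4.4}$$

*Pilot.* Outside an event whose probability is smaller than any power of $n$, each coefficient of each component of $\tilde\theta$ has error at most $3\min(|\theta_\lambda|,e_i)$. Events this small can be ignored, since the candidates are truncated. By (4.2), $\|\tilde\theta-\theta\|\le CL^2S^{-s}$. Also
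$$\sup_I|\tilde\theta-\theta|\le C(\sqrt S\,e_j+S^{-(s-1/p)})=O(n^{-c}).$$
Since $\mu-\tilde\mu-\tilde b^T\theta=(\mu-\tilde\mu)(1-f/\tilde f)$, it follows that
$$\|\mu-\tilde\mu-\tilde b^T\theta\|=o(S^{-s}),\qquad \sup_I|\tilde b-b_\theta|=o(1). \tag{4.5}$$

*Selection.* Put $s'=s+1/2-1/\bar p$. Level $i$ contributes at most $C2^{-is'}$ to $\int_Iv\tilde b^T\theta$. There are $O(L^8)$ candidates. By (3.1), (4.1) and (4.5), outside another negligible event all directions satisfy
$$|\omega(v)-\langle\mu,v\rangle|\le C\sum_{2^i\le n}\min(2^{-is'},e_i)+Cn^{-s'}+o(S^{-s}).$$
The sum is at most $CL^3n^{-s'/(2s'+2d)}$, which is $o(S^{-s})$ because (2.4) implies $s'(2d+1)>2ds$. Also $n^{-s'}=o(S^{-s})$, since either $s'=s$ or $s'>1/2$. Therefore (3.2) gives
$$\|\mu^\star-\mu\|\le\min_{\text{candidates}}\|\hat\mu-\mu\|+o(S^{-s}). \tag{4.6}$$

Replacing $(s,1/p,1/q)$ by a nearest grid point changes the normalization of $\vartheta$ by a factor $1+o(1)$. For fixed $m$, it changes the norms defining $\Theta_{j,m}$ by such a factor as well. The bounds above are unaffected. Now (4.4)–(4.6), applied to a plain candidate with fixed $\eta$ and $l$, prove the theorem. ∎

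### 4.3. Proof of Theorem 2(i)

*Properties of $V_\theta$.* By (A6) and the inversion formula for atoms, $F_W$ has no atom except possibly at $0$.

Moreover, $0$ lies in the support of $F_W$. To see this, take a nonzero Schwartz function $h$ with $\hat h\ge0$ supported in $[1,2]$. Then $Eh(tW)=(2\pi)^{-1}\int\hat h(v)\Phi_W(tv)dv$ has exact order $t^{-d}$. It would decay faster than every power if $W$ stayed away from $0$.

It follows that $V_\theta$ is bounded, continuous in the interior of $I_a$, and positive definite on $I$ uniformly in $\theta$. Both $V_\theta$ and $b_\theta$ depend continuously on $\theta$ in the uniform norm.

*Equicontinuity.* Write $\mathcal R(\mathcal M,\Theta)$ for the minimax risk for $B\vartheta$ in a Gaussian shift model with information matrix $\mathcal M$. In (3.3), $\mathcal M=H\Gamma^-_\Lambda H$. The risk decreases with $\mathcal M$. For convex $\Theta$ containing $0$ and $t\ge1$,
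$$\mathcal R(\mathcal M,\Theta)\le\mathcal R(\mathcal M,t\Theta)=t^2\mathcal R(t^2\mathcal M,\Theta)\le t^2\mathcal R(\mathcal M,\Theta). \tag{4.7}$$

Keep $\tau,\tau^{-1},V,V^{-1},b,\rho$ bounded. Since $\Gamma^-_\Lambda$ has spectrum in $[c,C]$, a uniform change of size $\epsilon$ in $(\tau,V)$ keeps the information between $(1\pm C\epsilon)\mathcal M$.

The unbiased estimate of $\vartheta_\lambda$ in (3.3) is normal with variance at most $C4^{(i-j)d}$. Thresholding it as in (4.3) estimates $\vartheta$ with risk at most $CS$, uniformly in $m$. Hence $G_{j,m}$ is bounded, and a change of size $\epsilon$ in $b$ changes $G_{j,m}^{1/2}$ by at most $C\epsilon$.

Thus $G_{j,m}$ is continuous in $(\tau,V,b)$ uniformly in $j$ and $m$. It is nondecreasing in $\rho$. It is also nondecreasing in $m$, as one sees by extending arrays by zero.

*Existence of the limit.* It suffices to fix $m$ and prove convergence in $j$. By equicontinuity, we may take $V$ and $b$ to be dyadic step functions. We make two approximations.

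First, round the normalized level norms up to a finite grid. This covers $\Theta=\Theta_{j,m}(\rho)$ by sets $\Theta^\kappa\subset(1+\eta)\Theta$. Each is defined by the original bound on individual coordinates and by separate bounds
$$2^{-i/p}\|\vartheta^\nu_{i\cdot}\|_{\ell_p}\le\kappa_{i-j,\nu}.$$
The finite set of profiles $\kappa$ does not depend on $j$.

Split the Gaussian observation into independent parts with informations $(1-\eta)\mathcal M$ and $\eta\mathcal M$. Apply a minimax rule for each $\Theta^\kappa$ to the first part, and select with the second. The error $e$ in (3.2) has second moment bounded in $j$. With (4.7), this gives
$$G_{j,m}=S^{-1}\max_\kappa\mathcal R(\mathcal M,\Theta^\kappa)+O(\eta)+o(1).$$

Second, cut $[0,1)$ into segments of length $2^{h-j}$, where $h\ge m$ is fixed. Obtain $\Gamma^h$ from $\Gamma^-_\Lambda$ by deleting the entries for which $x_\lambda$ and $x_{\lambda'}$ lie in different segments. Its spectrum is in $[c,C]$, and its diagonal blocks are identical and independent of $j$.

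Up to translation, there are finitely many rows of $\Gamma^-$ within these levels, and each is square summable. Hence $S^{-1}\|\Gamma^-_\Lambda-\Gamma^h\|_{HS}^2\to0$ as $h\to\infty$, uniformly in $j\ge h$. By (T2), the vector $(\Gamma^h)^{1/2}(\Gamma^-_\Lambda)^{-1/2}y$ is within mean square $\delta S$ of an observation from the *cut model*, in which $\Gamma^h$ replaces $\Gamma^-_\Lambda$. Here $\delta\to0$ as $h\to\infty$. The same holds with the two models exchanged.

Split the observation again and apply Lemma 1 in each direction, with $g_2=\hat g_2=0$ and $\hat g$ the unbiased estimate. By (4.7), the normalized minimax risks of the two models over $\Theta^\kappa$ are arbitrarily close when $h$ and then $j$ are large.

For large $j$, each segment lies within one step of $V$ and $b$. After reordering segments, the cut model at $j+1$ consists of two independent copies of the cut model at $j$. Its set $\Theta^\kappa$ contains the product of the two sets at $j$. By the minimax theorem and the use of product priors, its normalized risk is nondecreasing in $j$. This risk is bounded, so it converges. Thus $G_{j,m}$ is eventually within any given distance of a convergent sequence, and it converges too.

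*Properties of $\mathcal C$.* Finiteness and continuity have been shown. For positivity, take $\theta_*=(0,f_*)^T$, for which both components of $\rho_{\theta_*}$ are positive. With $m=0$, put independent uniform signs $\vartheta^1_\lambda=\pm\rho_1$ and $\vartheta^2_\lambda=0$. Even when the other signs are known, each sign is observed with bounded signal-to-noise ratio. Thus $G\ge c$.

For large $m$, the map $\vartheta\mapsto2^{s+1/2}\vartheta$ embeds the problem $(j,m,\tau)$ in the problem $(j+1,m+1,2^{-(s+d+1/2)}\tau)$. It multiplies the normalized loss by $4^s$. Its inverse similarly embeds $(j+1,m)$ in $(j,m+1)$. Hence $G(2^{-(s+d+1/2)}\tau)=4^sG(\tau)$, which gives the periodicity. ∎

### 4.4. Proof of Theorem 2(ii): upper bound

Put $G^*(\tau)=\sup_{\theta\in\mathcal G}G(\tau;V_\theta,b_\theta,\rho_\theta)$, so that $\mathcal C(\log_2J)J^{-2s}=S^{-2s}G^*(\tau_n)$. Consider any sequence of laws in $\mathcal F_3$. Passing to a subsequence, assume that $\tau_n\to\tau_0$ and that their pairs $\theta=\theta_n$ converge uniformly to $\theta_0\in\mathcal G$. By (4.6), it suffices to find refined candidates whose risk times $S^{2s}$ has upper limit at most $G^*(\tau_0)$ plus an arbitrarily small amount.

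We choose the tuning in the order $\eta,\rho,l,\delta,m,(V,b)$. As at the end of Section 4.2, rounding $(s,1/p,1/q)$ has a vanishing effect, by (4.7) and the strict inequality for $\rho$ below.

**Step 1: the radii.** Let $\theta^\eta=(1-\eta)\theta_0+\eta\theta_*$. By concavity, there is a rational $\rho$ with $\rho_{\theta_0}<\rho\le\rho_{\theta^\eta}/(1-\eta)$ componentwise. By Section 4.3,
$$G(\tau_0;V_{\theta_0},b_{\theta_0},\rho)\le G^*(\tau_0)+o_\eta(1), \tag{4.8}$$
where $o_\eta(1)\to0$ as $\eta\to0$.

Every fixed level of $\theta_n$ converges to that of $\theta_0$. Hence the levels $i\ge j-m$ of $\theta_n$ have Besov norms with upper limit at most $\rho_{\theta_0}$. Let $\vartheta'$ be $\vartheta$ clipped at $\pm2^{m^2}\rho$ on $\Lambda$, and zero elsewhere. Then $\vartheta'\in\Theta_{j,m}(\rho)$ for large $n$.

**Step 2: large coefficients.** Rosenthal's inequality, (2.1) and the third moment condition give
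$$E|\hat\vartheta_\lambda-\vartheta_\lambda|^3\le C2^{3(i-j)d},\qquad\lambda\in\Lambda'. \tag{4.9}$$
On $\Lambda$, the array $\vartheta-\vartheta'$ is $\vartheta$ soft thresholded at $2^{m^2}\rho$. Each coordinate of $\vartheta^\sharp-(\vartheta-\vartheta')$ is therefore bounded in absolute value by the corresponding coordinate of $\hat\vartheta-\vartheta$. It vanishes unless that coordinate of $\vartheta$ or of $\hat\vartheta-\vartheta$ exceeds half the threshold.

At most $CS2^{Cm-m^2}$ coordinates of $\vartheta$ are that large, and (4.9) controls the other case. Using (4.3) on $\Lambda'\setminus\Lambda$, we find that $\Delta=\vartheta^\sharp-\vartheta+\vartheta'$ satisfies
$$E|H\Delta|^2+E|B_l\Delta|^2\le CS(2^{Cm-m^2}+2^{-cm}). \tag{4.10}$$

**Step 3: the noise.** The vector $H(\hat\vartheta-\vartheta)$ is $n_1^{-1/2}$ times the centered sum of the $\zeta$'s. Replacing $\zeta$ by $\zeta'=\zeta1\{|U|\le L\}$ changes it by $O(S/L)$ in mean square.

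By (2.1), $|\zeta'|^2\le C_mSL^2$. Let $\Sigma=\operatorname{Cov}\zeta'$. Since $SL^4/n\to0$, (T1) couples $H(\hat\vartheta-\vartheta)$ with $N(0,\Sigma)$ at mean squared distance $o(S)$. Also
$$E\|\hat\Sigma-\Sigma\|_{HS}^2\le C_mS^2L^4/n=o(S).$$

By (A3), $\Sigma\preceq E\zeta\zeta^T\preceq\Sigma'$, where $\Sigma'$ is the Gram matrix of the matrix functions
$$F_\lambda(y)=|c_W|2^{-id}(K^i\psi)_{i,k}(y)\,V_{\theta_n}(y)^{1/2}V(x_\lambda)^{-1/2}.$$
By (A6), $|c_W|2^{-id}K^i\psi$ converges in $L_2$ to a function $\psi^\circ$. Its Fourier transform differs from that of $\psi^+$ by a constant phase on each half-line. Thus $(\psi^\circ_\lambda)$ has Gram matrix $\Gamma^+$.

Put $\epsilon=\sup_I\|V-V_{\theta_0}\|_{op}$. Continuity of $V_{\theta_0}$ gives $\|F_\lambda-\psi^\circ_\lambda\mathrm{Id}\|_2\le C\epsilon+o(1)$, uniformly in $\lambda\in\Lambda'$. The synthesis operators of both systems are bounded by (2.1). Therefore
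$$\|\Sigma'-\Gamma^+_{\Lambda'}\|_{HS}\le\{C_m\epsilon+o(1)\}\sqrt S .$$

Taking the positive part is the Hilbert–Schmidt projection onto the positive semidefinite cone. Hence $(\Gamma^+_{\Lambda'}-\hat\Sigma)_+$ is within $\{C_m\epsilon+o(1)\}\sqrt S$ of $\Sigma'-\Sigma$ in mean. Apply (T2) first to these two matrices, and then to $\Sigma'$ and $\Gamma^+_{\Lambda'}$. On an enlarged space we obtain a centered Gaussian family $(\xi_\lambda)_{\lambda\in\mathbb Z^2}$ with covariance $\Gamma^+$ such that
$$E|w-H(\vartheta-\vartheta^\sharp)-\xi_{\Lambda'}|^2\le\{C_m\epsilon+o(1)\}S. \tag{4.11}$$

**Step 4: comparison with (3.3).** The family $\Gamma^-\xi$ has covariance $\Gamma^-$. Thus
$$y=(\Gamma^-_\Lambda)^{-1/2}\{\Gamma^-_\Lambda H\vartheta'+(\Gamma^-\xi)_\Lambda\}$$
follows (3.3) with parameter $\vartheta'$. Omitting the $\xi_{\lambda'}$ with $\lambda'\notin\Lambda'$ changes it in mean square by at most
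$$C\sum_{\lambda\in\Lambda,\ \lambda'\notin\Lambda'}(\Gamma^-_{\lambda\lambda'})^2\le\{Cm2^{-m}+o(1)\}S. \tag{4.12}$$
Indeed, (2.2) bounds the contribution of the levels below $j-m$ and above $j+3m$. The other omitted indices lie outside $[0,1)$. They contribute $o(S)$, by translation invariance and square summability of the rows.

Given $\delta$, take $m$ large and then $\epsilon$ small. By (4.10)–(4.12), for large $n$,
$$E|\tilde y-y|^2+E|B_l\Delta|^2\le\delta S .$$
Apply Lemma 1 with $g=B_l\vartheta$, $g_1=B_l\vartheta'$, $\hat g_2=B_l\vartheta^\sharp$ and $\hat g=B_l\hat\vartheta$. Its remaining hypotheses follow from (4.9), (3.1) and (4.1). The constant $C_0$ depends on $\eta$ and $l$, but not on $m$. Since $\lim_jG_{j,m}\le G$,
$$\limsup S^{-1}E|g^\star-B_l\vartheta|^2\le G\Big(\tau_0\sqrt{\tfrac{1-\eta}{1+\eta}};V,b,\rho\Big)+\eta+C_{\eta,l}\delta^{1/8}. \tag{4.13}$$

**Step 5: conclusion.** By (3.4), (4.4) and (4.5), and the bounded overlap of the wavelets in $\Lambda_{j,l}$,
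$$S^s(E\|\hat\mu-\mu\|^2)^{1/2}\le(S^{-1}E|g^\star-B_l\vartheta|^2)^{1/2}+C2^{-cl}+C_l\sup_I|b-b_{\theta_0}|+o(1).$$
Choose the tuning in the stated order, with $(V,b)$ sufficiently close to $(V_{\theta_0},b_{\theta_0})$. Then (4.8), (4.13) and equicontinuity give the upper bound. ∎

### 4.5. Proof of Theorem 2(ii): lower bound

Again assume $\tau_n\to\tau_0$. Fix $\theta\in\mathcal G$, a small $\eta>0$ and $m$.

**Step 1: a submodel.** Take $(1-\eta)\theta+\eta\theta_*$, delete its coefficients above a sufficiently high fixed level, and rescale its second component to integrate to one on $I_a$. The resulting pair $\theta_0=(\gamma_0,f_0)^T$ is uniformly within $C\eta$ of $\theta$ and satisfies (A2) strictly. Also $\rho_{\theta_0}\ge\rho:=(1-\eta)\rho_\theta$, because (2.3) is strict for these radii after the first operation. Put $b=b_{\theta_0}$ and $\mu_0=\gamma_0/f_0$.

Define the law of $U$ given $X=x$ as follows. Take $\mu_0(x)/(1-\kappa)\pm\sqrt{M_2-\eta}$ with equal probabilities, and round it without bias to an adjacent point of $\kappa\mathbb Z$. Then, with probability $\kappa$, replace it by a uniform point of $\mathcal U=\kappa\mathbb Z\cap[-C,C]$, where $C$ is large and fixed.

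The conditional mean is $\mu_0(x)$. For small $\kappa$, the variance lies in $[M_2-2\eta,M_2-\eta/2]$, and the third absolute central moment is uniformly smaller than $M_4$. The joint density $f^0(x,u)$ is continuous and bounded below on $I_a\times\mathcal U$.

Let $g^0(\cdot,u)=F_W*f^0(\cdot,u)$ and $\bar u=(u,1)^T$. Then $g^0$ is continuous and bounded below near $I$. The matrix
$$V(x)=|c_W|^{-2}\sum_u\bar u\bar u^Tg^0(x,u)$$
is within $C\eta$ of $V_\theta(x)$. For $\vartheta\in\Theta=\Theta_{j,m}(\rho)$, set
$$f^\vartheta(x,u)=f^0(x,u)+|c_W|^{-2}S^{-s-1/2}\sum_{\lambda\in\Lambda}\psi_\lambda(x)\,g^0(x_\lambda,u)\,\bar u^TV(x_\lambda)^{-1}\vartheta_\lambda .$$
Uniformly, $f^\vartheta/f^0=1+O(S^{-s})$. The associated pair is exactly $\theta_0+S^{-s-1/2}\sum_\Lambda\vartheta_\lambda\psi_\lambda$. Hence all these laws belong to $\mathcal F_3$ for large $n$.

Define $H$ with $\tau=\tau_n$. The density of $(Y,U)$ is then $g^\vartheta=g^0(1+n^{-1/2}\langle H\vartheta,\zeta\rangle)$, where now
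$$\zeta_\lambda(y,u)=\chi_\lambda(y)\frac{g^0(x_\lambda,u)}{|c_W|\,g^0(y,u)}V(x_\lambda)^{-1/2}\bar u,\qquad \chi_\lambda=|c_W|^{-1}2^{id}F_W*\psi_\lambda .$$
We have $E_0\zeta=0$. For $h$ supported in $I_a$, we have $|F_W*h|\le C\|h\|_\infty g^0$. With (2.1), this gives $|\zeta|^2\le C_mS^{2d+1}\le C_mnS^{-2s}$.

**Step 2: the information.** We claim that
$$\|E_0\zeta\zeta^T-\Gamma^-_\Lambda\|_{op}\to0. \tag{4.14}$$
The quadratic form of $E_0\zeta\zeta^T$ at a unit vector is a finite sum of integrals $\int(\sum a_\lambda\chi_\lambda)^2/g^0(\cdot,u)$, with $|a|\le C$.

First consider $|y|>A'$, where $A'$ is large and fixed. The vanishing moments of $\psi$ allow us to write $\sum a_\lambda2^{id}\psi_\lambda=Q^{(d_0)}$, with $Q$ supported in $I_a$ and $\|Q\|_2\le C_mS^{d-d_0}$. Integration by parts and the Cauchy–Schwarz inequality give
$$\frac{(\sum a_\lambda\chi_\lambda(y))^2}{g^0(y,u)}\le C\int Q(x)^2\frac{f_W^{(d_0)}(y-x)^2}{f_W(y-x)}dx .$$
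By (A7), the integral over $|y|>A'$ tends to zero.

For $|y|\le A'$, the functions $\chi_\lambda$ vanish outside the compact set
$$\mathcal Y=[-A',A']\cap([-a/2,1+a/2]+\operatorname{supp}F_W).$$
This set contains a neighborhood of $I$. The density $g^0$ is bounded below on $\mathcal Y$, because $P(|W-w|<a/2)$ is positive and lower semicontinuous on $\operatorname{supp}F_W$.

Write $\chi_\lambda=(\chi^i)_{i,k}$. The Fourier transform of $\chi^i$ is $|c_W|^{-1}2^{id}\Phi_W(-2^it)\hat\psi(t)$, which is dominated by $C|\hat\psi^-(t)|$. By (A6), $\chi^i$ converges in $\|\cdot\|_*$ to a function whose dilates and translates have Gram matrix $\Gamma^-$. Approximate this limit within $\epsilon$ in $\|\cdot\|_*$ by a smooth compactly supported function $h$.

By (2.1), replacing $\chi^i$ by $h$ changes the matrix of integrals over $\mathcal Y$ by at most $C_m\epsilon+o(1)$ in operator norm. The new matrix has boundedly many nonzero entries in each row. By continuity of $g^0$ and the definition of $V$, its blocks are uniformly $\langle h_\lambda,h_{\lambda'}\rangle\mathrm{Id}+o(1)$. It is therefore within $C_m\epsilon+o(1)$ of $\Gamma^-_\Lambda$. Letting $\epsilon\to0$ proves (4.14).

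**Step 3: the likelihood.** Let $Z_n=n^{-1/2}\sum_k\zeta(Y_k,U_k)$, and let $\Sigma_n$ be the sample mean of $\zeta\zeta^T$. Uniformly in $\vartheta'\in\Theta$, the log-likelihood is
$$\ell_1(\vartheta')=\langle H\vartheta',Z_n\rangle-\tfrac12\{1+O(S^{-s})\}\langle H\vartheta',\Sigma_nH\vartheta'\rangle .$$
Under $\vartheta$, the vector $Z_n$ has mean $(E_0\zeta\zeta^T)H\vartheta$. Its covariance is $\Gamma^-_\Lambda+o(1)$ in operator norm. By (4.14), (T1) and (T2), it can be coupled with
$$Z=\Gamma^-_\Lambda H\vartheta+(\Gamma^-_\Lambda)^{1/2}z$$
so that $E|Z_n-Z|^2=o(S)$. By (T3), $E\|\Sigma_n-\Gamma^-_\Lambda\|_{op}\to0$.

The log-likelihood of (3.3) is $\ell_2(\vartheta')=\langle H\vartheta',Z\rangle-\frac12\langle H\vartheta',\Gamma^-_\Lambda H\vartheta'\rangle$. Since $|H\vartheta'|^2\le C_mS$, we obtain
$$E\sup_{\vartheta'\in\Theta}|\ell_1(\vartheta')-\ell_2(\vartheta')|=o(S),$$
uniformly in $\vartheta$.

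Fix $t>0$. Adding the observation $\sqrt tB\vartheta+z$ to (3.3) increases the information by a factor of at most $1+C_mt$. By (4.7) and the minimax theorem, some finitely supported prior has
$$R_2(t)\ge S\{G_{j,m}/(1+C_mt)-o(1)\}.$$
Apply Lemma 2, let $n\to\infty$, and then let $t\to0$. The minimax risk for $B\vartheta$ from the regression sample is thus at least $S\{G_{j,m}(\tau_n;V,b,\rho)-o(1)\}$.

**Step 4: return to $\mu$.** In the submodel,
$$\mu-\mu_0=\frac{f_0}{f}\,S^{-s-1/2}\sum_\Lambda b^T\vartheta_\lambda\psi_\lambda=S^{-s-1/2}\sum_\Lambda(B\vartheta)_\lambda\psi_\lambda+o(S^{-s})$$
in $L_2(I)$, uniformly in $\vartheta$.

Given any estimator $\hat\mu$, estimate $(B\vartheta)_\lambda$ by $S^{s+1/2}\langle\hat\mu-\mu_0,\psi_\lambda\rangle$ when $\psi_\lambda$ is supported in $I$. Estimate the boundedly many other coordinates by sample means, whose total risk is $O(1)$ by (4.1). Bessel's inequality and Step 3 give
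$$\liminf_{n\to\infty}S^{2s}\inf_{\hat\mu}\sup_{\mathcal F_3}E\|\hat\mu-\mu\|^2\ge\lim_{j\to\infty}G_{j,m}(\tau_0;V,b,\rho).$$
Let $m\to\infty$, and then let $\eta\to0$, using (4.7) and equicontinuity. Taking the supremum over $\theta\in\mathcal G$ gives the lower bound $G^*(\tau_0)$. This matches Section 4.4 and completes the proof. ∎
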